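# The Curse of Concentration on Few Examples and Few Features: A Sharp Trade-off for Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahloujifar, Diochnos and Mahmoody used concentration of measure to show that $O(\sqrt m)$ of the $m$ training examples suffice to poison any deterministic learner with constant initial error. They also showed that $O(\sqrt n)$ of $n$ independent features suffice to evade any classifier with constant error. We ask whether one poisoning attack can meet both budgets, by changing a common set of $k$ features in only $b$ examples. It cannot, and we determine the trade-off. When $b/\sqrt m$ and $k/\sqrt n$ are at least polylogarithmic, the threshold for attacking all learners is
$$b^2k\ln(k^2/n)+bk^2\ln(b^2/m)=\Theta(mn).$$
For the remaining budgets we determine it up to a logarithmic factor. In particular, for $m=n$ the attacker needs a square block of side $\Theta(n^{2/3}/\ln^{1/3}n)$. The upper bound is a new concentration inequality for tables with independent entries. The lower bound is a learner that takes a majority vote after testing its data.

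## 1 Introduction

A training set of $m$ examples with $n$ features is an $m\times n$ table. In a *poisoning* attack, an adversary edits this table so that the trained hypothesis has some bad property, such as an error on a chosen instance. Mahloujifar, Diochnos and Mahmoody [MDM19] showed that no deterministic learner can prevent this. If the bad property has constant probability without an attack, then replacing $O(\sqrt m)$ rows by correctly labeled examples raises its probability to $0.99$.

That attack may rewrite every feature of the examples it touches. When the features are independent, the evasion attack of [MDM19] changes only $O(\sqrt n)$ features of a test instance. Applied to the columns of the table, the same argument gives a poisoning attack on $O(\sqrt n)$ features, which may however touch every example.

An adversary can face both limits at once, for instance when it must obtain write access both to records and to fields. The $O(\sqrt{mn})$ cells of an $O(\sqrt m)\times O(\sqrt n)$ submatrix are enough in number, by the same concentration inequality applied to the $mn$ cells. This suggests the following question.

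> *Can the two budgets of [MDM19] be met by a single attack? If not, how small can the edited submatrix be?*

**Related prior work.** The attacks of [MDM19] rest on concentration of product measures under Hamming distance [Tal95]. Mahloujifar and Mahmoody [MM19] and Etesami et al. [EMM20] made them online and efficient, and Beigi et al. [BEMN25] treated other additive transport costs. These works bound a cost that is a sum over independent blocks. For $m=n$, none of the three choices of blocks (rows, columns or cells) gives a submatrix with both sides $o(n)$. We know of no earlier result that does.

Backdoor attacks in practice do edit a common set of features in a few examples [GDG17]. Corruption of individual coordinates has been studied for mean estimation [LPRT21].

Our proofs borrow from two other areas. One ingredient is the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [MOS13]. The others come from sparse detection. Hiding a planted submatrix by a second-moment calculation follows Butucea and Ingster [BI13]. Tests built from thresholded sums are used for sparse vectors in [CCT17] and for submatrices by Chhor and Knight [CK25], and rates with a logarithm like ours appear there. Those works test for a prescribed signal, whereas we must reach an arbitrary event.

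### 1.1 Our Results

A *$(b,k)$-adversary* sees the table, chooses at most $b$ rows and $k$ columns, edits the cells in their intersection, and labels all examples correctly. For $1\le b\le m$ and $1\le k\le n$, define
$$\Lambda(k,n)=\ln\Big(e+\frac{k^2}{n}\ln\frac{en}{k}\Big),\qquad \Psi(b,k)=b^2k\,\Lambda(k,n)+bk^2\,\Lambda(b,m).$$

**Theorem 1.1 (Informal).** *Suppose the features are independent and the bad property has constant initial probability.*

1. *If $b\ge\sqrt m$, $k\ge\sqrt n$ and $bk\max(b,k)\ge mn$, then an $(O(b),O(k))$-adversary makes any deterministic learner fail with probability $0.99$.*
2. *If $b/\sqrt m$ and $k/\sqrt n$ are at least $\ln^4(mn)$, then the weaker condition $\Psi(b,k)\ge mn$ suffices.*
3. *If $b\ll\sqrt m$, or $k\ll\sqrt n$, or $\Psi(b,k)\ll mn$, then some learner fails with probability about $1/2$ both with and without a $(b,k)$-adversary.*

The formal versions are Theorems 3.1, 3.4 and 4.1. In the range of Part 2 we have $\Lambda(k,n)=\Theta(\ln(k^2/n))$, which gives the formula in the abstract.

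**Square tables.** For $m=n$ and $b=k$, the threshold is $\Theta(n^{2/3}/\ln^{1/3}n)$. A simple example explains this value. Keep each cell with probability $p=\ln n/b$ and take a majority vote of the kept bits. A union bound shows that every $b\times b$ submatrix contains $O(b\ln n)$ voters, while the typical margin is of order $n\sqrt p$. The adversary therefore needs $b^3\ln n=\Omega(n^2)$. Part 2 says that no learner does better by more than a constant factor.

**Keeping the original budget.** With $O(\sqrt m)$ examples, as in [MDM19], the number of features can be reduced to $O(\min\{n,\,m^{1/4}\sqrt n\})$. Up to a logarithm, it can be reduced no further. For $m=n$, the answer lies between $\Omega(n^{3/4}/\sqrt{\ln\ln n})$ and $O(n^{3/4})$.

**Evasion attacks on graphs.** The results also apply when a test instance is itself a table. Consider a classifier of random $n$-vertex graphs with constant error. It can be evaded by choosing $O(n^{2/3}/\ln^{1/3}n)$ vertices and rewiring only the edges among them, and this is optimal (Corollary 4.4).

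**Ideas behind the attacks.** For Part 1, we resample a few random columns and then use concentration over the rows inside those columns. Part 2 needs a different argument, which bounds the variance of Lipschitz functions. We take the worst function over all smaller table sizes, under a suitable normalization. Comparing it with its restrictions shows that a constant fraction of its variance is linear. We then plant a random submatrix that moves this linear part and changes almost nothing else about the distribution.

**What remains open.** When $b/\sqrt m$ or $k/\sqrt n$ is below $\ln^4(mn)$, our bounds can differ by the logarithmic factors $\Lambda$. The dependence on the initial error is logarithmic in Part 1 but polynomial in Part 2. As in [MDM19], we make no claims about running time.

## 2 Preliminaries

### 2.1 Tables and Adversaries

**Definition 2.1 (Product tables).** A *product table* is a random $m\times n$ array whose entries are independent, each with its own finite alphabet and distribution. For two tables $X,Y$, let $\mathsf{row}(X,Y)$ and $\mathsf{col}(X,Y)$ be the numbers of rows and of columns in which they differ. For a set $\mathcal E$ of tables and reals $b,k>0$, let
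$$\mathcal E_{b,k}=\{X\mid \exists\,Y\in\mathcal E:\ \mathsf{row}(X,Y)\le b,\ \mathsf{col}(X,Y)\le k\}.$$
A function is *$(b,k)$-Lipschitz* if it is $1$-Lipschitz for the metric
$$\mathbf d(X,Y)=\mathsf{row}(X,Y)/b+\mathsf{col}(X,Y)/k.$$

**Definition 2.2 (Poisoning a submatrix).** Let the rows of $X$ be $m$ independent instances from $\mu_1\times\dots\times\mu_n$, and let $c(X)$ be their labels under a concept $c$. A *$(b,k)$-adversary* replaces the training set $(X,c(X))$ by $(Y,c(Y))$, where $\mathsf{row}(X,Y)\le b$ and $\mathsf{col}(X,Y)\le k$.

These adversaries are plausible in the sense of [MDM19]. Fix a deterministic learner, and let $\mathcal E$ be the set of tables on which its output is bad. The failure probability is $\Pr[\mathcal E]$ without an attack and $\Pr[\mathcal E_{b,k}]$ under the best attack. We therefore state our results for sets.

We write $\mathrm{sd}(f)$ for the standard deviation. Constants in $O(\cdot)$ are absolute, and in particular do not depend on the alphabets. The cube $\{\pm1\}^{m\times n}$ always carries the uniform measure. On the cube, $\hat f(S)$ is the Fourier coefficient of $f$ at a set $S$ of cells, and $W(f)=\sum_{|S|=1}\hat f(S)^2$. See [O'D14] for the Fourier and Hoeffding decompositions.

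### 2.2 Two Known Inequalities

**Lemma 2.3 ([Tal95, Proposition 2.1.1]).** *Let $\mathcal A,\mathcal B$ be events in a product of $m$ finite probability spaces. If $\Pr[\mathcal A]\Pr[\mathcal B]>e^{-H}$, then some point of $\mathcal A$ and some point of $\mathcal B$ differ in at most $\sqrt{mH}$ coordinates.*

**Lemma 2.4 (Reverse hypercontractivity [MOS13]).** *Let $X$ be drawn from a product of finite probability spaces. Obtain $Y$ by independently keeping each coordinate with probability $\rho\in[0,1)$ and resampling it otherwise. If $\Pr[\mathcal A],\Pr[\mathcal B]\ge\varepsilon$, then*
$$\Pr[X\in\mathcal A,\ Y\in\mathcal B]\ge\varepsilon^{(2-\sqrt\rho)/(1-\sqrt\rho)}.$$

For $\rho=1-\kappa$, the exponent is at most $1+2/\kappa\le3/\kappa$.

## 3 Poisoning Attacks Confined to a Submatrix

In this section we prove the two upper bounds. The first also serves as the base case for the second.

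### 3.1 Choosing the Features First and the Examples Second

**Theorem 3.1 (Attacks for all budgets).** *Let $\mathcal E$ be an event of a product table with $\Pr[\mathcal E]\ge\delta>0$. Let $\gamma\in(0,1)$ and $D=\max\{1,\ln(1/\delta),\ln(1/\gamma)\}$. If*
$$\sqrt{mD}\le b\le m,\qquad \sqrt{nD}\le k\le n,\qquad bk\max(b,k)\ge mnD,$$
*then $\Pr[\mathcal E_{6b,6k}]\ge1-\gamma$.*

We derive the theorem from a statement about pairs of events.

**Lemma 3.2.** *Let $\mathcal A,\mathcal B$ be events of an $m\times n$ product table, each of probability at least $e^{-D}$. Let $\kappa\in(0,1]$ and $H=1+3D/\kappa$. Then there are $X\in\mathcal A$ and $Y\in\mathcal B$ with*
$$\mathsf{row}(X,Y)\le\sqrt{mH},\qquad \mathsf{col}(X,Y)\le2\kappa n+H.$$

*Proof of Lemma 3.2.* Let $J$ contain each column independently with probability $\kappa$. Draw $X$, and obtain $Y$ by resampling the columns in $J$. Lemma 2.4 gives $\Pr[X\in\mathcal A,Y\in\mathcal B]\ge e^{1-H}$. Since $\mathbf E\,e^{|J|}\le e^{2\kappa n}$, we also have $\Pr[|J|>2\kappa n+H]\le e^{-H}$.

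Hence we can fix a set $J$ of size at most $2\kappa n+H$, together with the entries outside $J$, so that the conditional probability of $\{X\in\mathcal A,Y\in\mathcal B\}$ exceeds $e^{-H}$. Under this conditioning, $X$ and $Y$ are independent samples from one product of $m$ rows. Lemma 2.3 gives the required pair. ∎

*Proof of Theorem 3.1.* After transposing if necessary, we have $b\ge k$. Suppose the complement of $\mathcal E_{6b,6k}$ has probability more than $\gamma$. Apply Lemma 3.2 to this complement and to $\mathcal E$, with $\kappa=k/n$. Then $H\le4Dn/k\le4k$. The resulting pair differs in at most $2\sqrt{mnD/k}\le2b$ rows and at most $6k$ columns, which is a contradiction. ∎

**Corollary 3.3.** *For all $b,k>0$ and $\kappa\in(0,1]$, every $(b,k)$-Lipschitz function $f$ of an $M\times N$ product table satisfies*
$$\mathrm{sd}(f)=O\Big(\frac{\sqrt{M/\kappa}}{b}+\frac{\kappa N+1/\kappa}{k}\Big).$$

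*Proof.* Let $R$ be the expression in parentheses, let $a$ be a median of $f$, and let $D\ge1$. By Lemma 3.2, two events of probability at least $e^{-D}$ are within distance $4DR$. Therefore $\Pr[|f-a|>4DR]\le2e^{-D}$. Integrating this tail proves the claim. ∎

### 3.2 Gaining the Logarithmic Factor

**Theorem 3.4 (Sharp attacks).** *Let $m,n\ge2$, and suppose*
$$\sqrt m\,\ln^4(mn)\le b\le m,\qquad \sqrt n\,\ln^4(mn)\le k\le n,\qquad \Psi(b,k)\ge mn.$$
*Then the following hold for every $m\times n$ product table.*

1. **Concentration.** *Every $(b,k)$-Lipschitz function has variance $O(1)$.*
2. **Attack.** *If $\Pr[\mathcal E]\ge\delta>0$ and $\gamma\in(0,1)$, then $\Pr[\mathcal E_{Kb,Kk}]\ge1-\gamma$ for some $K=O(1/\sqrt{\delta\gamma})$.*

The main step improves Corollary 3.3 by a factor $\sqrt L$ in its first term, for functions with a large linear part. For the rest of this section, fix $t=1/36$ and $C_1=4/t^2$, and let $L_0$ be a sufficiently large absolute constant.

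**Lemma 3.5 (Functions with a large linear part).** *Let $L\ge L_0$, $Q=e^{C_1L}$ and $0<\kappa\le L^{-3}$. Let $f$ be $(b,k)$-Lipschitz on $\{\pm1\}^{M\times N}$, with $W(f)\ge\mathrm{Var}(f)/9$. Then*
$$\mathrm{sd}(f)\le432\Big(\frac{b_0}{b}+\frac{k_0}{k}\Big),\quad\text{where}\quad b_0=\sqrt{\frac{M}{\kappa L}}+\frac{Q^2}{\kappa L},\qquad k_0=\kappa N+Q^2\sqrt N.$$

*Proof of Lemma 3.5.* Let $\sigma=\mathrm{sd}(f)$, which we may assume is positive. Put $w_{ij}=\hat f(\{(i,j)\})/\sqrt{W(f)}$, so that $\sum w_{ij}^2=1$. Negating a variable preserves the metric, so we may assume that all $w_{ij}\ge0$.

Let $r_i$ and $g_j$ be the Euclidean norms of row $i$ and column $j$ of $w$. Rows with $r_i=0$ are never edited below and are omitted from sums. Define
$$\varepsilon_i=\frac{r_i}{\sqrt{\kappa L}},\qquad q_j=\min\{1,\kappa+Q^2g_j\},\qquad z_{ij}=\frac{w_{ij}}{\varepsilon_iq_j}.$$
By Cauchy–Schwarz, $\sum_i\varepsilon_i\le\sqrt{M/(\kappa L)}$ and $\sum_jq_j\le k_0$. For each row $i$,
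$$\sum_jq_jz_{ij}^2\le L,\qquad \sum_jq_j^2z_{ij}^2\le\kappa L\le L^{-2}.\tag{1}$$

Call row $i$ *heavy* if $\varepsilon_i>1/Q$. There are at most $Q^2/(\kappa L)$ heavy rows. Call a cell *large* if its row is heavy or $z_{ij}>L$, and *small* otherwise. Let $w'$ be the restriction of $w$ to the large cells or to the small cells, chosen so that $\omega=\sum(w'_{ij})^2\ge1/2$. Put $\ell(x)=\sum w'_{ij}x_{ij}$.

**Claim 3.6.** *There is a random pair $(X,Y)$, with $X$ uniform, such that $\mathbf E\,\mathsf{row}(X,Y)\le b_0$ and $\mathbf E\,\mathsf{col}(X,Y)\le k_0$. Moreover, the density $Z$ of $Y$ with respect to the uniform measure satisfies*
$$\mathbf E[Z\ell]\ge(1-t^2)\,t\omega,\qquad \ln\mathbf E[Z^2]\le(1+t^2)\,t^2\omega.\tag{2}$$

We first finish the proof using the claim. By (2), and since $e^y-1\le y+y^2$ on $[0,1]$,
$$\mathbf E(Z-1-t\ell)^2=\mathbf E[Z^2]-1-2t\,\mathbf E[Z\ell]+t^2\omega\le9t^4.$$
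Also $\mathbf E[f\ell]=\omega\sqrt{W(f)}\ge\sigma/6$. The Lipschitz property and Cauchy–Schwarz now give
$$\frac{b_0}{b}+\frac{k_0}{k}\ \ge\ \mathbf Ef(Y)-\mathbf Ef(X)\ \ge\ \frac{t\sigma}{6}-3t^2\sigma\ =\ \frac{\sigma}{432}.\qquad∎$$

*Proof of Claim 3.6.* In both cases, $Y$ is obtained from $X$ by overwriting a random set of cells with $+1$. This set is independent of $X$.

**Case 1: $w'$ consists of the large cells.** Let $g'_j$ be the norm of column $j$ of $w'$. Select each column $j$ independently with probability $g'_j$. In a selected column, overwrite each cell independently with probability $tw'_{ij}/g'_j$.

Cell $(i,j)$ is then overwritten with probability $tw'_{ij}$, so $\mathbf E[Z\ell]=t\omega$. The columns of $Y$ are independent, and hence
$$\mathbf E[Z^2]=\prod_{j:\,g'_j>0}\Big(1+(g'_j)^2\Big(\prod_i\big(1+(tw'_{ij}/g'_j)^2\big)-1\Big)\Big)\le\exp\big(\omega(e^{t^2}-1)\big).$$
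This proves (2).

The expected number of selected columns is at most $\sqrt N\le k_0$. In a row that is not heavy, every large cell has $w_{ij}\le\varepsilon_iq_jz_{ij}^2/L$. By (1), such a row is edited with probability at most $\varepsilon_i$. Adding the heavy rows gives the bound $b_0$.

**Case 2: $w'$ consists of the small cells.** Set $z_{ij}=0$ on the large cells, which preserves (1) and gives $\varepsilon_iq_jz_{ij}=w'_{ij}$. From now on $i$ ranges over the rows that are not heavy. Write
$$z_{ij}=u_{ij}v_{ij},\qquad u_{ij}=\min(z_{ij},1),\qquad v_{ij}=\max(z_{ij},1).$$
Let $J$ contain each column $j$ independently with probability $q_j$, and define
$$G_i(J)=\frac{\prod_{j\in J}v_{ij}}{\prod_j\big(1+q_j(v_{ij}-1)\big)},\qquad T_i(J)=\sum_{j\in J}u_{ij}^2v_{ij},$$
$$p_i(J)=t\,\varepsilon_i\,G_i(J)\cdot\mathbf 1[T_i(J)\le C_1L].$$
Both $\ln v_{ij}$ and $\ln(1+u_{ij}^2)$ are at most $u_{ij}^2v_{ij}$. Hence
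$$T_i(J)\le C_1L\quad\Longrightarrow\quad G_i(J)\le Q\ \text{ and }\ \prod_{j\in J}(1+u_{ij}^2)\le Q.\tag{3}$$
In particular $p_i(J)\le1$, because row $i$ is not heavy.

Given $J$, select each row $i$ independently with probability $p_i(J)$. In a selected row, overwrite each cell with $j\in J$ independently with probability $u_{ij}$. The factor $G_i$ favors rows that have unusually many important cells in $J$. Since $\mathbf E\,G_i=1$, we edit at most $\sum\varepsilon_i\le b_0$ rows and $\sum q_j\le k_0$ columns on average.

*The first inequality in (2).* Let $\Pr_i$ be the law of $J$ reweighted by $G_i$. Under $\Pr_i$ the columns are still independent, and column $j$ is present with probability
$$\tilde q_{ij}=\frac{q_jv_{ij}}{1+q_j(v_{ij}-1)}.$$
By (1), $q_j(v_{ij}-1)\le q_jz_{ij}\le1/L$. Therefore $(1-1/L)\,q_jv_{ij}\le\tilde q_{ij}\le q_jv_{ij}$.

Condition $\Pr_i$ on $j\in J$. Column $j$ contributes at most $L$ to $T_i$, because $z_{ij}\le L$. By (1), the other columns contribute at most $L$ in expectation. Markov's inequality gives $\Pr_i[T_i>C_1L\mid j\in J]\le t^2/2$. Hence, for $L_0\ge2/t^2$,
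$$\mathbf E\,Y_{ij}=t\,\varepsilon_i\,u_{ij}\,\tilde q_{ij}\,\Pr\nolimits_i[T_i\le C_1L\mid j\in J]\ \ge\ (1-t^2)\,t\,w'_{ij}.$$
Multiplying by $w'_{ij}$ and summing proves the first inequality.

*The second inequality in (2).* The density of $Y$ is
$$Z(x)=\mathbf E_J\prod_i\Big(1+p_i(J)\Big(\prod_{j\in J}(1+u_{ij}x_{ij})-1\Big)\Big).$$
Let $J'$ be an independent copy of $J$, and put $P_i=\prod_{j\in J\cap J'}(1+u_{ij}^2)$. By (3),
$$\mathbf E[Z^2]=\mathbf E_{J,J'}\prod_i\big(1+p_i(J)p_i(J')(P_i-1)\big)\le\mathbf E_{J,J'}\,e^{\Phi},$$
where
$$\Phi=t^2\sum_i\varepsilon_i^2\,\min(G_i(J),Q)\,\min(G_i(J'),Q)\,\big(\min(P_i,Q)-1\big).$$

Regard $\Phi$ as a function of the indicators $\xi_j$ of $j\in J$ and $\xi'_j$ of $j\in J'$. Flipping $\xi_j$ or $\xi'_j$ changes the $i$th term by at most $\varepsilon_i^2Q^3z_{ij}^2$. For $z_{ij}>1$, this holds because the term lies in $[0,\varepsilon_i^2Q^3]$. For $z_{ij}\le1$, the factors $G_i$ do not change, and $P_i$ changes by a factor of at most $1+z_{ij}^2$. So whenever $q_j<1$, the flip changes $\Phi$ by at most $Q^3g_j^2/q_j^2\le1/Q$.

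Let $\mathbf E^*$ denote expectation under the law of $(J,J')$ reweighted in proportion to $e^\Phi$, and put $\lambda=e^{1/Q}$. By Jensen's inequality,
$$\ln\mathbf E\,e^\Phi=-\ln\mathbf E^*e^{-\Phi}\le\mathbf E^*\Phi.$$
Under the reweighted law, each of $\xi_j,\xi'_j$ equals $1$ with probability at most $\lambda q_j$, whatever the values of all other indicators. (For $q_j=1$ this is trivial.) Consequently, for a multilinear polynomial in the indicators with nonnegative coefficients, $\mathbf E^*$ is at most its value at $\xi_j=\xi'_j=\lambda q_j$.

We apply this to $G_i(J)G_i(J')(P_i-1)$. With $A_{ij}=(1+(v_{ij}-1)\xi_j)(1+(v_{ij}-1)\xi'_j)$, this quantity equals
$$\frac{\prod_j(A_{ij}+z_{ij}^2\xi_j\xi'_j)-\prod_jA_{ij}}{\prod_j(1+q_j(v_{ij}-1))^2},$$
which is such a polynomial. Let $y_i=\sum_jq_j^2z_{ij}^2$. By (1), we have $y_i\le L^{-2}$ and $\sum_jq_j(v_{ij}-1)\le L$. Substituting $\lambda q_j$ gives
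$$\mathbf E^*\big[G_i(J)G_i(J')(P_i-1)\big]\le e^{2(\lambda-1)L}\big(e^{\lambda^2y_i}-1\big)\le y_i\cdot\lambda^2e^{2(\lambda-1)L+\lambda^2/L^2}.$$
The factor multiplying $y_i$ tends to $1$ as $L\to\infty$, so it is at most $1+t^2$ for $L\ge L_0$. Finally, $\sum_i\varepsilon_i^2y_i=\omega$. Thus $\mathbf E^*\Phi\le(1+t^2)t^2\omega$. ∎

We next remove the assumption on the linear part.

**Lemma 3.7 (All functions).** *Let $L\ge L_0$ and $Q=e^{C_1L}$. Suppose $b,k>0$ satisfy*
$$b^2kL\ge mn,\qquad L^4\sqrt m\le b\le m/Q^3,\qquad k\ge Q^3\sqrt n.$$
*Then every $(b,k)$-Lipschitz function of an $m\times n$ product table has variance $O(1)$.*

*Proof of Lemma 3.7.* We first reduce to the cube. Draw two independent tables $X^{+},X^{-}$. For $x\in\{\pm1\}^{m\times n}$, let $X^x$ take cell $(i,j)$ from the table indicated by $x_{ij}$. Then $x\mapsto f(X^x)$ is $(b,k)$-Lipschitz. If $f=\sum_Sf_S$ is the Hoeffding decomposition, the expected variance of this function is
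$$\sum_S(1-2^{-|S|})\,\mathbf E f_S^2\ge\mathrm{Var}(f)/2.$$
So it suffices to treat the cube.

For $1\le M\le m$ and $1\le N\le n$, let $V(M,N)$ be the largest standard deviation of a $(b,k)$-Lipschitz function on $\{\pm1\}^{M\times N}$. Put $s=(MN/mn)^{1/3}$ and $s_0=L^{-3}$. Choose $(M,N)$ to maximize
$$\Gamma=\frac{V(M,N)}{\max(s,s_0)^{5/6}}.$$
Since $V(m,n)\le\Gamma$, it is enough to prove $\Gamma=O(1)$. We will use that $Q\ge L^6$.

**Case 1: $s<2s_0$.** Apply Corollary 3.3 with $\kappa=\min\{1,s_0k/N\}$. We have $1/\kappa\le1+N/(s_0k)$ and $MN\le8s_0^3b^2kL$. Therefore
$$V(M,N)=O\Big(\frac{\sqrt m}{b}+s_0\sqrt{8L}+s_0+\frac1k+\frac{n}{s_0k^2}\Big)=O(s_0\sqrt L)=O(s_0^{5/6}).$$

**Case 2: $s\ge2s_0$.** Let $f$ attain $V=V(M,N)$. Let $W_{\mathrm{col}}$ be the total Fourier weight of $f$ on nonempty sets that lie within one column. Define $W_{\mathrm{row}}$ in the same way for rows.

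Suppose $N\ge2$, and fix a uniformly random column to a uniformly random value. The restricted function is $(b,k)$-Lipschitz, and its expected variance is $V^2-W_{\mathrm{col}}/N$. The value of $s$ at $(M,N-1)$ is still at least $s_0$, so the maximality of $\Gamma$ gives
$$V^2-\frac{W_{\mathrm{col}}}{N}\le V(M,N-1)^2\le V^2\Big(1-\frac1N\Big)^{5/9}\le V^2\Big(1-\frac{5}{9N}\Big).$$
Hence $W_{\mathrm{col}}\ge5V^2/9$, which also holds trivially for $N=1$. Likewise $W_{\mathrm{row}}\ge5V^2/9$. A nonempty set that lies within one row and within one column is a single cell. Therefore
$$W(f)\ge W_{\mathrm{row}}+W_{\mathrm{col}}-V^2\ge V^2/9.$$

Apply Lemma 3.5 with $\kappa=M/(Ls^2b^2)$. This is at most $L^{-3}$, because $s\ge L^{-3}$ and $b^2\ge L^8m$. Using $M\ge s^3m$ and $MN=s^3mn$, we obtain
$$\frac{b_0}{b}=s+\frac{Q^2s^2b}{M}\le s+\frac1{sQ}\le2s,\qquad \frac{k_0}{k}\le\frac{s\,mn}{Lb^2k}+\frac1Q\le2s.$$
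So $V=O(s)=O(s^{5/6})$. ∎

*Proof of Theorem 3.4.* After transposing if necessary, we have $b^2k\,\Lambda(k,n)\ge mn/2$. Let $\beta=k/\sqrt n$. The hypotheses give $\beta\ge3$ and $\ln(en/k)\le\beta^2$, so $\Lambda(k,n)\le5\ln\beta$. Hence $10\,b^2k\ln\beta\ge mn$.

Corollary 3.3 with $\kappa=k/n$ gives $\mathrm{sd}(f)=O(1+\sqrt{mn/(b^2k)})$. Its transpose gives $\mathrm{sd}(f)=O(1+\sqrt{mn/(bk^2)})$. These bounds prove Part 1 when $\ln\beta<3C_1L_0$ and when $bk^2\ge mn$, respectively.

In the remaining case, take $L=(\ln\beta)/(3C_1)$. Then $L_0\le L\le\ln(mn)$ and $Q^3=\beta$. Also $m/b>\beta^2\ge Q^3$, because $bk^2<mn$. So the budgets $(b,30C_1k)$ satisfy the hypotheses of Lemma 3.7. The function $f/(30C_1)$ is Lipschitz for these budgets, which proves Part 1.

For Part 2, let $f(X)=\min_{Y\in\mathcal E}\mathbf d(X,Y)$. For independent $X,X'$,
$$\delta\,\Pr[f>K]\,K^2\le\tfrac12\,\mathbf E\big(f(X)-f(X')\big)^2=\mathrm{Var}(f)=O(1).$$
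Every table with $f\le K$ belongs to $\mathcal E_{Kb,Kk}$, and the claim follows. ∎

## 4 Learners That Resist Smaller Submatrices

We now show that the condition on $\Psi$ is necessary. The lower bound holds for all table sizes and needs only uniform binary features.

**Theorem 4.1 (Lower bound).** *For every $\eta\in(0,1)$ there is $\eta'>0$ with the following property. Let $1\le b\le m$ and $1\le k\le n$ be integers with*
$$\min\Big\{\frac{b^2}{m},\ \frac{k^2}{n},\ \frac{\Psi(b,k)}{mn}\Big\}\le\eta'.$$
*Then there is a set $\mathcal E\subseteq\{\pm1\}^{m\times n}$, invariant under permutations of rows and of columns, such that*
$$\Pr[\mathcal E]\ge\tfrac12-\eta\qquad\text{and}\qquad\Pr[\mathcal E_{b,k}]\le\tfrac12+4\eta.$$

Let $S(X)$ be the sum of all entries of $X$. An adversary can change $S$ by an amount of order $bk$. The next lemma gives a test that honest data passes and that detects any large change.

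**Lemma 4.2 (A test that protects the sum).** *Let $1\le b\le m$ and $1\le k\le n$ be integers, and let $\eta\in(0,1)$. There is a set $\mathcal G\subseteq\{\pm1\}^{m\times n}$ with $\Pr[\mathcal G]\ge1-\eta$, invariant under permutations of rows and of columns, with the following property. If $X,Y\in\mathcal G$ differ in at most $b$ rows and $k$ columns, then*
$$|S(X)-S(Y)|\le\eta\sqrt{mn}+C_\eta\sqrt{b^2k\,\Lambda(k,n)+bk^2\ln(en/k)},$$
*where $C_\eta$ depends only on $\eta$.*

*Proof of Lemma 4.2.* Put
$$H=k\ln\frac{en}{k}+\ln\frac2\eta,\qquad L=\max\Big\{1,\ \frac Hb,\ \ln\frac{32kH}{\eta^2n}\Big\},\qquad \tau=2\sqrt{kL},\qquad \theta=\sqrt{L/k}.$$
Let $\phi(z)=\mathrm{sign}(z)\max(|z|-\tau,0)$. For each set $J$ of $k$ columns, define
$$F_J(X)=\sum_{i=1}^m\phi\Big(\sum_{j\in J}X_{ij}\Big).$$

If $U$ is a sum of $k$ independent uniform signs, then
$$\mathbf E\cosh(\theta\phi(U))-1\le\mathbf E\,e^{\theta(|U|-\tau)}\le2e^{\theta^2k/2-\theta\tau}\le2e^{-L}.$$
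For $a\in[0,1]$ we have $\cosh(ay)-1\le a^2(\cosh y-1)$. Since $\phi(U)$ is symmetric and the rows are independent,
$$\mathbf E\,e^{\pm a\theta F_J}\le\exp(2ma^2e^{-L}).$$
Take $a=\min\{1,\sqrt{He^L/(2m)}\}$, so that the right side is at most $e^H$. Markov's inequality gives $\Pr[|F_J|>\Delta]\le2e^{-H}$, where
$$\Delta=\frac{2H}{a\theta}\le2\sqrt{\frac kL}\Big(H+\sqrt{2mHe^{-L}}\Big)\le2b\sqrt{kL}+\frac\eta2\sqrt{mn}.$$

Let $\mathcal G$ be the set of tables with $|F_J|\le\Delta$ for every $J$. There are at most $(en/k)^k$ sets $J$, so $\Pr[\mathcal G]\ge1-\eta$.

Now let $X,Y\in\mathcal G$ be as in the statement, and let $J$ contain the columns in which they differ. We always have $|z-\phi(z)|\le\tau$, and at most $b$ rows differ. Therefore
$$|S(X)-S(Y)|\le2b\tau+|F_J(X)-F_J(Y)|\le8b\sqrt{kL}+\eta\sqrt{mn}.$$
By the choice of $L$, the quantity $b^2kL$ is at most $b^2k\,\Lambda(k,n)+bk^2\ln(en/k)$ times a constant that depends only on $\eta$. ∎

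*Proof of Theorem 4.1.* A sum $U$ of $N$ independent uniform signs takes each value with probability at most $1/\sqrt N$. Hence, for $y\ge0$,
$$\Pr[U\ge-y]\le\tfrac12+\frac{y+1}{\sqrt N}.\tag{4}$$

Suppose first that $b^2\le\eta^2m$, and let $\mathcal E=\{X\mid\sum_i\prod_jX_{ij}\ge0\}$. The adversary changes this sum by at most $2b$, so (4) gives $\Pr[\mathcal E_{b,k}]\le1/2+3\eta$. The case $k^2\le\eta^2n$ is symmetric.

Otherwise, taking $\eta'\le\eta^2$, the hypothesis gives $\Psi(b,k)\le\eta'mn$. After transposing if necessary, we may assume that $u=m/b$ is at least $n/k$. Since $bk^2\le\Psi(b,k)$, we have $u\ge\eta^2/\eta'$. There are two cases.

- If $k^2/n\le\sqrt u$, apply Lemma 4.2. The expression under its last square root, divided by $mn$, is at most $\eta'+\ln(eu)/\sqrt u$.
- If $k^2/n>\sqrt u$, then $\ln(eu)\le3\Lambda(k,n)$. Apply Lemma 4.2 to the transposed table. The corresponding expression is $bk^2\Lambda(b,m)+b^2k\ln(eu)$, which is at most $3\eta'mn$.

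In both cases, for small enough $\eta'$, we obtain a set $\mathcal G$ within which no $(b,k)$-edit changes $S$ by more than $2\eta\sqrt{mn}$.

Let $\mathcal E=\mathcal G\cap\{S\ge0\}$, so that $\Pr[\mathcal E]\ge1/2-\eta$. Every table in $\mathcal E_{b,k}$ either lies outside $\mathcal G$ or has $S\ge-2\eta\sqrt{mn}$. Since $mn\ge1/\eta'\ge\eta^{-2}$, inequality (4) gives $\Pr[\mathcal E_{b,k}]\le1/2+4\eta$. ∎

**Remark 4.3 (The learner).** Take any deterministic learner and any test instance $x\in\{\pm1\}^n$. Replace its prediction at $x$ by $+1$ if the training table lies in $\mathcal E$, and by $-1$ otherwise. This changes the risk by at most $2^{-n}$. For every concept with $c(x)=-1$, the chosen-instance error at $x$ is at least $1/2-\eta$. No $(b,k)$-adversary raises it above $1/2+4\eta$, even if it may use wrong labels.

Combining the two bounds gives the result on evasion attacks against graph classifiers.

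**Corollary 4.4 (Rewiring inside a vertex set).** *Let $s_n=n^{2/3}/\ln^{1/3}n$, and let $n$ be sufficiently large.*

1. *Let $\gamma\in(0,1)$, and suppose a classifier has error at least $\delta>0$ on the random graph $G(n,p)$. With probability at least $1-\gamma$, the graph can be made misclassified by changing only edges inside a set of $O(s_n/\sqrt{\delta\gamma})$ vertices.*
2. *There are a constant $c_0>0$ and an error region of probability at least $0.49$ under $G(n,1/2)$ that such changes on $c_0s_n$ vertices reach with probability at most $0.51$.*

*Proof.* For Part 1, write the graph as the upper triangle of an $n\times n$ table whose other entries are constant. Apply Theorem 3.4 with $b=k$ equal to a suitable constant multiple of $s_n$. Both endpoints of every changed edge are indices of edited rows or columns.

For Part 2, fix two disjoint sets of $\lfloor n/2\rfloor$ vertices. Apply Theorem 4.1, with $\eta=1/400$, to the table of edges between them. Rewiring inside a set of $b$ vertices edits at most $b$ rows and $b$ columns of this table. ∎
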